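# Marginals, Averages and the Factorization of Boltzmann Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the factorization theorem of Mühlenbein, Mahnig and Ochoa Rodriguez. The theorem writes the Boltzmann distribution of an additively decomposed function as a product of its own conditional probabilities, provided the running intersection property holds. The usual proofs eliminate variables or establish conditional independence. Here neither is done. The Boltzmann distribution and the product give the same average to every additively decomposed function. The logarithm of their ratio is such a function, and this forces them to be equal. The same argument gives a criterion for exactness when the running intersection property fails, and it extends to problems with constraints.

**Keywords**

factorization theorem, Boltzmann distribution, additively decomposed functions, running intersection property, estimation of distributions

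## 1. Introduction

The Factorized Distribution Algorithm FDA builds each search point in pieces. Every piece is drawn from a small table of conditional probabilities, given some of the values drawn before. If the tables are taken from a distribution $p$, the finished point has a distribution of the form

$$q(x)=\prod_{i=1}^{l}p(x_{b_i}\mid x_{c_i}). \tag{1}$$

The theory of FDA rests on one question: *When is the generated distribution $q$ equal to $p$?* Mühlenbein, Mahnig and Ochoa Rodriguez (1999, Theorem 3) gave a sufficient condition for Boltzmann distributions. Their proof takes $p$ apart, starting from the last piece and rewriting the remaining factors at every stage.

We leave $p$ unchanged and ask only which averages $q$ reproduces. The average of one function, $\ln(p/q)$, then settles the question.

Section 2 fixes the notation and Section 3 contains the proof, which relies on no cited result. In Section 4 it is compared with earlier proofs, and its two classical ingredients are credited. Constraints are treated in Section 5.

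## 2. Functions and Distributions

Let $x=(x_1,\ldots,x_n)$, where each variable takes finitely many values. Binary variables are a special case. For $s\subseteq\{1,\ldots,n\}$ we write $x_s$ for the substring on $s$ and $p(x_s)$ for its marginal probability, with $p(x_\emptyset)=1$. Two distributions *agree on* $s$ if they have the same marginal on $s$. They then agree on every subset of $s$.

The sets $s_1,\ldots,s_l\subseteq\{1,\ldots,n\}$ are fixed throughout.

**Definition:** *An additively decomposed function (ADF) is a real function of the form*

$$f(x)=\sum_{i=1}^{l}f_i(x_{s_i}). \tag{2}$$

*Its Boltzmann distribution with basis $u>1$ is*

$$p(x)=\frac{u^{f(x)}}{F_u},\qquad F_u=\sum_y u^{f(y)}. \tag{3}$$

**Definition:** *With $d_0=\emptyset$, the histories, residuals and separators are*

$$d_i=s_1\cup\dots\cup s_i,\qquad b_i=s_i\setminus d_{i-1},\qquad c_i=s_i\cap d_{i-1}. \tag{4}$$

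Thus $s_i$ is the disjoint union of $b_i$ and $c_i$, and $d_i$ is the disjoint union of $b_1,\ldots,b_i$.

## 3. Factorization by Averages

**THEOREM 1 (FACTORIZATION THEOREM)** *Let $p$ be the Boltzmann distribution of an ADF. Suppose that $d_l=\{1,\ldots,n\}$ and that the running intersection property holds:*

$$\text{for every } i\ge 2 \text{ there is } j<i \text{ with } c_i\subseteq s_j. \tag{5}$$

*Then for all $x$*

$$p(x)=\prod_{i=1}^{l}p(x_{b_i}\mid x_{c_i}). \tag{6}$$

**Proof:** Call the product $q(x)$. It is positive, and it is the distribution of a string built in $l$ steps, where step $i$ reads the values $x_{c_i}$ already drawn and draws $x_{b_i}$ from $p(\,\cdot\mid x_{c_i})$. Therefore

$$q(x_{s_i})=q(x_{c_i})\,p(x_{b_i}\mid x_{c_i}). \tag{7}$$

So if $p$ and $q$ agree on $c_i$, they agree on $s_i$. Since $c_1$ is empty and every other $c_i$ lies in an earlier $s_j$, they agree on all $s_i$ by induction. Hence every ADF has the same average under $p$ and $q$.

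But

$$\ln p(x)-\ln q(x)=\sum_{i=1}^{l}\Big(f_i(x_{s_i})\ln u-\ln p(x_{b_i}\mid x_{c_i})-\tfrac1l\ln F_u\Big) \tag{8}$$

is itself an ADF. Subtracting its two averages gives

$$\sum_x\big(p(x)-q(x)\big)\big(\ln p(x)-\ln q(x)\big)=0. \tag{9}$$

The logarithm is strictly increasing, so each term is positive if $p(x)\ne q(x)$ and zero otherwise. Thus $p=q$. □

**Remark:** Equation 7 can also be checked directly. Summing the product over $x_{b_l},\ldots,x_{b_{i+1}}$, in this order, replaces each of the last $l-i$ factors by 1. Hence $q$ sums to 1 and $q(x_{d_i})=q(x_{d_{i-1}})\,p(x_{b_i}\mid x_{c_i})$. Summing this over the variables in $d_{i-1}\setminus c_i$ gives Equation 7.

**Remark:** The original statement also assumes $b_i\neq\emptyset$. This is not needed, because an empty residual contributes the factor 1.

### 3.1. Violations of the Running Intersection Property

Assumption 5 was used only to obtain agreement on the separators. Call an index $i\ge2$ *critical* if $c_i$ lies in no earlier $s_j$. Without further work we get a necessary and sufficient condition.

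**Proposition 1:** *Let $p$ be the Boltzmann distribution of an ADF, let $d_l=\{1,\ldots,n\}$, and let $q$ be given by Equation 1. Then $q=p$ if and only if $p$ and $q$ agree on $c_i$ for every critical $i$.*

**Proof:** Necessity is clear. For sufficiency, repeat the proof of Theorem 1. At a critical index, agreement on $c_i$ now holds by assumption. □

**Example:** Mühlenbein et al. (1999, Section 4.1) consider six binary variables with

$$s_1=\{1,2,3\},\qquad s_2=\{1,4,5\},\qquad s_3=\{2,4,6\}.$$

Only $i=3$ is critical, with $c_3=\{2,4\}$. By Equation 7, $p$ and $q$ agree on $s_1$ and $s_2$, hence on $\{2\}$ and on $\{4\}$. A $2\times2$ table with given row and column sums is determined by one entry. The 64 equations $q(x)=p(x)$ are therefore equivalent to the single equation

$$\sum_{x_1}p(x_1)\,p(x_2=1\mid x_1)\,p(x_4=1\mid x_1)=p(x_2=1,x_4=1).$$

## 4. Relation to Graphical Models

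In the theory of graphical models, Equation 6 is the junction tree factorization. We know three earlier routes to it:

- Elimination of variables (Lauritzen & Spiegelhalter 1988, Mühlenbein et al. 1999)
- Separation in the conditional independence graph (Lauritzen 1996)
- Maximum entropy (see Malvestuto 1989, Mühlenbein & Höns 2005)

### 4.1. Comparison of the Proofs

Elimination is the simplest of the three. It can be written much more briefly than in the 1999 paper, so we compare with its shortest form known to us. This is an induction on $l$ with four steps.

1. Introduce $h(x_{c_l})=\sum_{x_{b_l}}u^{f_l(x_{s_l})}$ and compute the marginal of $p$ on $d_{l-1}$.
2. Add $\log_u h$ to an earlier subfunction, to show that this marginal is the Boltzmann distribution of a new function decomposed over $s_1,\ldots,s_{l-1}$.
3. Identify $u^{f_l}/h$ with $p(x_{b_l}\mid x_{c_l})$ by a second summation. This is the conditional independence lemma of the 1999 paper.
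4. Apply the theorem to the new distribution, and note that its conditional probabilities are those of $p$.

Each round changes the variables, the function and the distribution. The work lies in showing that the Boltzmann form survives marginalization and in recognizing the factors that are split off.

Section 3 needs neither fact. No marginal of $p$ is ever computed from $f$, and no subfunction is modified. The remaining induction is one sentence about two fixed distributions, and it does not involve $f$. The Boltzmann form enters once, by inspection, in Equation 8. Against a tightly written elimination proof the saving in lines is modest. The main saving is that the recursive construction and the lemma both disappear. Elimination keeps one advantage, since it also computes the conditional probabilities.

The second route applies the chain rule and shows that $x_{b_i}$ is independent of $x_{d_{i-1}\setminus c_i}$ given $x_{c_i}$. It must prove that $c_i$ separates these sets in the whole graph, later sets included, and that separation implies independence. Neither step occurs in Section 3.

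The third route is the closest to ours. It shows that $q$ has the marginals of $p$ on all $s_i$, that $q$ has maximum entropy among such distributions, and that $p$ is the unique maximizer. We keep the first step. The two optimization problems are replaced by the sign of the terms in Equation 9.

### 4.2. Origin of the Ingredients

Both halves of the proof are classical. The first is the gluing of consistent marginals, which goes back to Vorob'ev (1962) and Kellerer (1964). Atserias and Kolaitis (2020) give a modern account.

The second is the uniqueness part of the theorem of Birch (1963): a log-linear distribution is determined by the marginals that define its model. Checking a proposed formula against Birch's conditions is a standard way to verify a maximum likelihood estimate, and closed formulas for decomposable models are treated by Haberman (1974). Our proof follows this pattern with $p$ in the place of the data. The sum in Equation 9 is the symmetric divergence of Jeffreys (1946). Its expression through marginals has been used for Ising models by Santhanam and Wainwright (2012) and Daskalakis et al. (2018).

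The contribution here is the observation that these two facts, each proved in a few lines, already give the whole factorization theorem. We know of no earlier proof of the theorem in this form, although it may be familiar to specialists in log-linear models.

## 5. Problems with Constraints

Constraints give probability zero to some strings. This case lies outside Theorem 1, but elimination covers it. We show that the use of logarithms does not exclude it.

**Proposition 2:** *Let $p(x)=Z^{-1}\prod_{i=1}^l\psi_i(x_{s_i})$ be a distribution, with $\psi_i\ge0$ and $Z>0$. Let the sets $s_i$ satisfy the assumptions of Theorem 1. Whenever $p(x_{c_i})=0$, let $p(\,\cdot\mid x_{c_i})$ be an arbitrary distribution. Then Equation 6 holds.*

**Proof:** Equation 7 and the identity $p(x_{s_i})=p(x_{c_i})\,p(x_{b_i}\mid x_{c_i})$ remain valid. So $p$ and $q$ agree on all $s_i$ as before, and both vanish outside

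$$A=\{x:\ p(x_{s_i})>0\text{ for all }i\}.$$

If $p(x_{s_i})>0$, then $\psi_i(x_{s_i})$ and $p(x_{b_i}\mid x_{c_i})$ are positive. Hence $p$ and $q$ are positive on $A$. On this set $\ln p-\ln q$ equals the ADF whose $i$-th term is

$$\ln\psi_i(x_{s_i})-\ln p(x_{b_i}\mid x_{c_i})-\tfrac1l\ln Z$$

where $p(x_{s_i})>0$, and zero elsewhere. Equation 9 therefore holds with the sum taken over $A$, and $p=q$ follows. □

## 6. Conclusion

The two hypotheses of the factorization theorem can be used separately. The running intersection property makes the generated distribution reproduce the marginals on the sets $s_i$, whatever $p$ may be. The additive decomposition makes $\ln(p/q)$ a function whose average depends only on these marginals. Together they give $p=q$. When the running intersection property fails, exactness can be decided on the critical separators alone.
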